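# On the Rank of Hardmax Attention: A Column-by-Column Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

At low temperature, each query of a Transformer attends to essentially one key, and queries that choose the same key lower the rank of the attention matrix. The paper *On the Efficiency of Transformers: The Effect of Attention Rank* bounds the expected rank at initialization by $(1-1/e)n+1$ for sufficiently long orthonormal input sequences. We give a short, self-contained proof whose only analytic ingredient is $1+x\le e^x$. A column selected with probability $p$ is empty with probability at least $(2-(n+1)p)/e$, and adding these bounds proves the theorem. The argument needs (i) no limit or error estimate, and (ii) no comparison with the uniform distribution, whether by the AM-GM inequality, Jensen's inequality or majorization. It covers every length $n$ and every key matrix, with additive constant $1/e$.

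## 1 Introduction

Transformers (Vaswani et al., 2017) pass information between tokens through attention matrices, so the rank of these matrices is a basic measure of what an attention head can express. Anonymous (n.d.) report that this rank changes little during training, which makes its initial value of particular interest. Their main theorem says that, with Gaussian weights and $n$ orthonormal tokens, hardmax attention has expected rank at most about $0.63n$.

Their proof views queries as balls and keys as bins. The bins are not equally likely, and their probabilities depend on the keys in a complicated way. Two questions follow:

1. Can the constant $1/e$ be obtained without an asymptotic analysis?
2. Must a proof show that equally likely bins are the extreme case?

The answers are yes and no, respectively. Our contributions are:

1. **A one-line estimate**: We bound the probability that a column is empty by an affine function of its selection probability. The unknown probabilities then disappear because they add up to one.
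2. **The theorem at full strength**: The proof works for all $n\ge1$, all head dimensions and all key weights. It invokes no lemma of the source paper and no occupancy theorem.

Section 2 reviews earlier work and Section 3 states the theorem. Section 4 checks its sharpness and compares the proofs. The complete proof is in the appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $e=\exp(1)$. Bold letters are vectors and matrices, $\mathbf e_1,\dots,\mathbf e_n$ are the standard basis vectors of $\mathbb R^n$, and $\delta_{ab}$ is the Kronecker symbol.

## 2 Related Work

Rank limitations of attention have several sources. Bhojanapalli et al. (2020) studied the bottleneck caused by a small head dimension, and Dong et al. (2021) studied the loss of rank with depth. For random attention, Hayase et al. (2025) hypothesized a Poisson approximation of the spectrum at very low temperature, while Yang (2026) estimated the probability that two queries select the same key. The closest work is Anonymous (n.d.), to whom both the theorem and its reduction to counting empty columns are due.

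The counting problem itself is classical (Kolchin et al., 1978). Wong & Yue (1973) used majorization to show that the uniform distribution maximizes the expected number of occupied bins; Malinovsky (2025) gives a short account. This also follows from Jensen's inequality by a standard argument. The uniform case is then handled by $(1-1/n)^{n-1}\ge1/e$; see Har-Peled (2024, Lemma 6.1.1). Together with the reduction, these facts already imply the bound stated below, including its additive constant.

Our contribution therefore lies in the proof alone. We keep the reduction and replace everything after it with one scalar inequality. Bounding summands by an affine function when their arguments have a fixed sum is a folklore device, often called the tangent line trick. Here we choose the line so that verifying it also produces the constant $1/e$.

## 3 Theoretical Analysis

**Formulations.** Let $\mathbf X\in\mathbb R^{n\times d}$ be the input and let $\mathbf W_q,\mathbf W_k\in\mathbb R^{d\times d_h}$ be the query and key weights. Put $\mathbf Q=\mathbf X\mathbf W_q$ and $\mathbf K=\mathbf X\mathbf W_k$. The rows of $\mathbf X,\mathbf Q,\mathbf K$ are $\mathbf x_i^\top,\mathbf q_i^\top,\mathbf k_i^\top$. The hardmax attention matrix

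$$\mathbf A=\operatorname{hardmax}\left(\mathbf X\mathbf W_q\mathbf W_k^\top\mathbf X^\top\right)$$

has $i$-th row $\mathbf e_{J_i}^\top$, where

$$J_i=\arg\max_{j\in[n]}\ \mathbf q_i^\top\mathbf k_j. \tag{1}$$

Ties go to the smallest index. In the Gaussian setting of the source paper they have probability zero.

**Theorem 1.** *Suppose that $\mathbf X\mathbf X^\top=\mathbf I_n$ and that $\mathbf W_q$ has independent $\mathcal N(0,1)$ entries. For all $n,d_h\ge1$ and every fixed $\mathbf W_k$,*

$$\mathbb E_{\mathbf W_q}[\operatorname{rank}\mathbf A]\le\left(1-\frac1e\right)n+\frac1e. \tag{2}$$

*Proof sketch.* There are three steps.

1. The rows select columns independently from a common distribution $(p_j)$, so column $j$ is empty with probability $(1-p_j)^n$.
2. The inequality $1+x\le e^x$ gives $e(1-p_j)^n\ge2-(n+1)p_j$ (Lemma 1).
3. The right-hand sides add up to $n-1$, so on average at least $(n-1)/e$ columns are empty.

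**Remark 1.** *Theorem 1 of Anonymous (n.d.) asserts (2) with additive constant $1$, for large $n$ and a Gaussian $\mathbf W_k$ independent of $\mathbf W_q$. It follows by applying (2) to each realization of $\mathbf W_k$.*

**Remark 2.** *As in the source paper, the tokens need only be nonzero and orthogonal. Replacing $\mathbf q_i$ by $\mathbf q_i/\|\mathbf x_i\|_2$ leaves (1) unchanged, and the proof applies to these rescaled queries.*

## 4 Verifications and Comparisons

### 4.1 An Exactly Solvable Case

Take $d_h=n$ and $\mathbf W_k=\mathbf X^\top$, so that $\mathbf K=\mathbf I_n$. By symmetry every $p_j$ equals $1/n$, and the expected rank is

$$n-n(1-1/n)^n\ge(1-1/e)\,n.$$

Thus the coefficient of $n$ in (2) cannot be lowered. Since (2) is an equality at $n=1$, its additive constant is also the smallest that works for all $n$ with this coefficient.

### 4.2 Discussions

Each proof discussed here arrives at the sum $S=\sum_j(1-p_j)^n$. They differ in how they bound it from below.

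**The original proof.** Anonymous (n.d.) replace $(1-p_j)^n$ by $e^{-np_j}$. They find the order of the error by repeated use of L'Hôpital's rule, bound its coefficient by maximizing $y^2e^{-y}$, and apply AM-GM to the $n$ exponentials. Their limit is proved for a fixed parameter $c$ but used at $c=np_j$, which varies with $n$, so it also requires a uniformity argument. None of these steps occurs in our proof.

**The shortest route through known results.** The best alternative we know is, for $n\ge2$,

$$S\ \ge\ n\left(1-\frac1n\right)^n=(n-1)\left(1+\frac1{n-1}\right)^{-(n-1)}\ \ge\ \frac{n-1}{e}. \tag{3}$$

Its first inequality solves an extremal problem in $n$ variables, by Jensen's inequality or the theorem of Wong and Yue. Its second is an application of $1+x\le e^x$.

**The present proof.** We drop the first inequality of (3) and carry one extra factor through the second. Indeed, at $p=1/n$, the calculation (5) below reads $(1+\frac1{n-1})^{n-1}\le e$. With the extra factor, the line that handles the uniform distribution handles all distributions, and only addition remains.

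The saving over (3) is one of its two steps, which is modest beside the saving over the original proof. The price is that we do not obtain the exact minimum of $S$, which the theorem does not require.

## 5 Conclusion

The $0.63n$ barrier for hardmax attention follows from an affine bound on each column separately. The Gaussian and orthogonality assumptions serve only to make the selections independent and identically distributed. The rest is $1+x\le e^x$ and the fact that probabilities sum to one.

## References

Anonymous. On the efficiency of Transformers: The effect of attention rank. Manuscript under double-blind review, n.d.

Srinadh Bhojanapalli, Chulhee Yun, Ankit Singh Rawat, Sashank Reddi, and Sanjiv Kumar. Low-rank bottleneck in multi-head attention models. In *International Conference on Machine Learning*, pp. 864–873, 2020.

Yihe Dong, Jean-Baptiste Cordonnier, and Andreas Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. In *International Conference on Machine Learning*, pp. 2793–2803, 2021.

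Sariel Har-Peled. The birthday paradox, occupancy and the coupon collector problem. CS 574 lecture notes, Chapter 6, University of Illinois, 2024.

Tomohiro Hayase, Benoît Collins, and Ryo Karakida. Gaussian equivalence for self-attention: Asymptotic spectral analysis of attention matrix. *arXiv:2510.06685*, 2025.

Valentin F. Kolchin, Boris A. Sevast'yanov, and Vladimir P. Chistyakov. *Random Allocations*. V. H. Winston & Sons, 1978.

Yaakov Malinovsky. A note on a recent conjecture in Mathematics Magazine. *arXiv:2504.13960*, 2025.

Ashish Vaswani et al. Attention is all you need. In *Advances in Neural Information Processing Systems*, pp. 5998–6008, 2017.

Chak Kuen Wong and P. C. Yue. A majorization theorem for the number of distinct outcomes in N independent trials. *Discrete Mathematics*, 6(4):391–398, 1973.

Niles Yang. Gaussian self-attention at long contexts: Sharp rates, score rank, and causal masks. *arXiv:2611.40895*, 2026.

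## A Appendix

The following inequality treats a single column.

**Lemma 1.** *For every integer $n\ge1$ and every $p\in[0,1]$,*

$$e\,(1-p)^n\ge2-(n+1)p. \tag{4}$$

*Proof.* For $p=1$ this says $0\ge1-n$. For $p<1$, put $t=p/(1-p)\ge0$, so that $1+t=1/(1-p)$. Applying $1+x\le e^x$ to the first factor below and then to the second gives

$$\frac{2-(n+1)p}{(1-p)^n}=\bigl(2-(n-1)t\bigr)(1+t)^{n-1}\le e^{1-(n-1)t}\,e^{(n-1)t}=e. \tag{5}$$

This is (4). □

Summing over the columns now gives the theorem.

*Proof of Theorem 1.* The entries of $\mathbf Q=\mathbf X\mathbf W_q$ are centered and jointly Gaussian, with

$$\mathbb E[Q_{ia}Q_{i'b}]=(\mathbf x_i^\top\mathbf x_{i'})\,\delta_{ab}=\delta_{ii'}\delta_{ab}.$$

Hence $\mathbf q_1,\dots,\mathbf q_n$ are i.i.d. The keys are fixed, so by (1) the indices $J_1,\dots,J_n$ are i.i.d. as well. With $p_j=\mathbb P(J_1=j)$, column $j$ of $\mathbf A$ is therefore zero with probability $(1-p_j)^n$.

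The rank is at most the number of nonzero columns. By (4) and $\sum_jp_j=1$,

$$\mathbb E_{\mathbf W_q}[\operatorname{rank}\mathbf A]\le n-\sum_{j=1}^n(1-p_j)^n\le n-\frac{2n-(n+1)}{e}=\left(1-\frac1e\right)n+\frac1e.\qquad\square$$
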